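# A SHORT PROOF OF THE LINEAR WASSERSTEIN-2 BOUND FOR LANGEVIN MONTE CARLO

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth and strongly log-concave targets, the Wasserstein-2 discretization error of Langevin Monte Carlo was recently shown to be at most $3.6\,h\sqrt{\varkappa_{\mathsf{av}}Mp}$. This note derives that bound from a one-step inequality: each iteration contracts the squared error and adds a term of order $h^3$. The proof rests on Kantorovich duality, integration by parts and the expansion of a square, and it does not involve the Langevin diffusion. It also lowers the constant to $0.82$ and allows larger step sizes.

## 1 Introduction

Consider a distribution $\pi\propto e^{-f}$ on $\mathbb R^p$, where $f$ is $m$-strongly convex and $\nabla f$ is $M$-Lipschitz. Langevin Monte Carlo (LMC) with step size $h$ approximates $\pi$ by the law $\nu_k$ of the $k$th term of the sequence

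$$\vartheta_{k+1}=\vartheta_k-h\nabla f(\vartheta_k)+\sqrt{2h}\,\xi_{k+1},$$

where $\vartheta_0,\xi_1,\xi_2,\dots$ are independent and the $\xi_k$ are standard Gaussian. Error bounds are usually expressed through the condition number $\varkappa=M/m$, or through its averaged version $\varkappa_{\mathsf{av}}\leqslant\varkappa$ defined in Section 2.

Under these assumptions alone, the known bounds on the discretization error were for a long time proportional to $\sqrt h$. Durmus & Moulines (2019) obtained the order $\varkappa\sqrt{hp}$, and Durmus et al. (2019) reduced it to $\sqrt{\varkappa hp}$. Dalalyan & Karagulyan (2026) replaced $\varkappa$ in the latter by an average over the coordinates. Pedrotti & Whalley (2026) then showed that the error is in fact linear in $h$. Refining their argument, Anonymous (2026, Theorem 1) proved that, for $0<h\leqslant 1/(m+M)$,

$$\mathsf W_2(\nu_k,\pi)\leqslant(1-mh)^k\,\mathsf W_2(\nu_0,\pi)+3.6\,h\sqrt{\varkappa_{\mathsf{av}}Mp}.\tag{1}$$

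The simplest earlier proof of a linear bound that we know of in this setting is that of Pedrotti & Whalley (2026). It couples LMC with a stationary Langevin diffusion and solves a discrete Poisson equation by spectral calculus. The solution splits each local error into a telescoping part and a martingale part, which are estimated separately. This is done for regular potentials, and the general case follows by smoothing the target and passing to the limit. The proof of (1) uses all these steps, together with an additional estimate on the increments of reversible diffusions. Poisson equations also underlie the recent analyses of related schemes by Chen et al. (2026) and Xin & Zhang (2026).

The proof below needs none of these steps. Like Wibisono (2018) and Durmus et al. (2019), we view an iteration as a gradient step followed by the heat flow. Like Durmus et al. (2019) and Dalalyan & Karagulyan (2026), we prove a recursion for $\mathsf W_2^2(\nu_k,\pi)$ itself. Their recursions have a remainder of order $h^2$. We obtain $h^3$ by applying the gradient step to the target as well, and showing that the heat flow nearly undoes it.

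Table 1: Bounds on the discretization error that are linear in $h$ and need no third derivative.

| Reference | Largest step | Bound | Main tools |
|---|---|---|---|
| Pedrotti & Whalley (2026) | $1/M$ | $6h\sqrt{\varkappa Mp}$ | diffusion coupling, spectral calculus, Poisson equation, smoothing of $\pi$ |
| Anonymous (2026) | $1/(m+M)$ | $3.6h\sqrt{\varkappa_{\mathsf{av}}Mp}$ | the above, Itô's formula, time reversal |
| This note | $1/M$ | $0.82h\sqrt{\varkappa_{\mathsf{av}}Mp}$ | duality, integration by parts |

**Notation.** The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\mathsf F}$, the identity matrix is $\mathbf I_p$, and $\preccurlyeq$ is the positive semidefinite order. For random vectors $Y$ and $Z$, $\mathsf W_2(Y,Z)$ means the Wasserstein-2 distance between their laws. The convex conjugate of $u$ is $u^*(z)=\sup_y\{y^\top z-u(y)\}$. Throughout,

$$X\sim\pi,\qquad \mathbf H=\nabla^2f(X),\qquad T_t(x)=x-t\nabla f(x).$$

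## 2 Main result and discussion

As in Anonymous (2026), set $M_{\mathsf{av}}=p^{-1}\mathbf E[\operatorname{tr}\mathbf H]$ and $\varkappa_{\mathsf{av}}=M_{\mathsf{av}}/m$. We assume that $\nu_0$ has a finite second moment, since otherwise the right-hand side of (1) is infinite.

**Theorem 1.** *Assume that $f$ is twice differentiable and that $m\mathbf I_p\preccurlyeq\nabla^2f\preccurlyeq M\mathbf I_p$ on $\mathbb R^p$, with $0<m\leqslant M$. Then, for all $0<h\leqslant1/M$ and $k\geqslant0$,*

$$\mathsf W_2^2(\nu_k,\pi)\leqslant(1-mh)^{2k}\,\mathsf W_2^2(\nu_0,\pi)+\frac{2h^2}{3m}\,\mathbf E\|\mathbf H\|_{\mathsf F}^2.\tag{2}$$

*In particular,*

$$\mathsf W_2(\nu_k,\pi)\leqslant(1-mh)^k\,\mathsf W_2(\nu_0,\pi)+0.82\,h\sqrt{\varkappa_{\mathsf{av}}Mp}.\tag{3}$$

The assumptions on $f$ are exactly those under which (1) was proved; the Hessian need not be continuous. Since $1/(m+M)<1/M$, inequality (3) contains (1).

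**What else does the argument give?** Inequality (2) can improve on (1) by more than a constant. For a Gaussian target whose precision matrix has eigenvalues $1,\dots,1,\sqrt p$, it gives a discretization error of order $hp^{1/2}$, whereas (1) gives $hp^{3/4}$. Also, the recursion (11) behind the theorem concerns a single iteration, so it remains valid when the step size varies with $k$. We do not settle the question, raised by Anonymous (2026), of whether a bound of order $h\sqrt{M_{\mathsf{av}}p}$ holds for all such targets.

## 3 Key lemma

Adding independent Gaussian noise of the same variance to two random vectors does not increase their Wasserstein distance. The lemma says that, when one of the vectors is $T_h(X)$, we may return it to $X$ instead of adding noise to it. The cost in squared distance is only of order $h^3$.

**Lemma 1.** *Let $f$ and $h$ be as in Theorem 1. Let $Y$ be a square-integrable random vector and $\xi$ a standard Gaussian vector independent of $Y$. Then*

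$$\mathsf W_2^2\big(Y+\sqrt{2h}\,\xi,\;X\big)\leqslant\mathsf W_2^2\big(Y,\;T_h(X)\big)+\tfrac23\,h^3\,\mathbf E\|\mathbf H\|_{\mathsf F}^2.$$

The proof uses two classical facts.

**Integration by parts.** If $G:\mathbb R^p\to\mathbb R^p$ is differentiable and Lipschitz, then

$$\mathbf E\big[G(X)^\top\nabla f(X)\big]=\mathbf E\big[\operatorname{div}G(X)\big].\tag{4}$$

Indeed, $G_ie^{-f}$ is locally Lipschitz, and both it and its gradient have Gaussian decay. Hence $\int\partial_i(G_ie^{-f})=0$ for each $i$.

**Kantorovich duality** (Villani, 2003, Theorems 1.3 and 2.9). For square-integrable $Y$ and $Z$,

$$\mathsf W_2^2(Y,Z)=\mathbf E\|Y\|^2+\mathbf E\|Z\|^2-2\,\mathsf C(Y,Z),\qquad\mathsf C(Y,Z)=\inf_u\big\{\mathbf E\,u(Y)+\mathbf E\,u^*(Z)\big\},\tag{5}$$

where $u$ ranges over the proper lower semicontinuous convex functions.

The infimum can be restricted to strongly convex functions with Lipschitz gradient. To see this, put $q=\varepsilon\|\cdot\|^2$ and $\tilde u=(u^*+q)^*+q$. This function is of the required kind, because the conjugate of a strongly convex function has a Lipschitz gradient. Conjugation reverses inequalities, so $\tilde u\leqslant u+q$ and $\tilde u^*\leqslant u^*+q$. It remains to let $\varepsilon\downarrow0$.

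**Idea and antecedents.** By (4), a smooth function $v$ with bounded Hessian satisfies

$$\frac{\mathrm d}{\mathrm dt}\,\mathbf E\,v(T_t(X))=-\mathbf E\operatorname{tr}\big[\nabla^2v(T_t(X))\,(\mathbf I_p-t\mathbf H)\big].$$

Thus, as $t$ decreases from $h$ to $0$, the law of $T_t(X)$ evolves as under the heat flow, but with diffusion matrix $\mathbf I_p-t\mathbf H$ in place of $\mathbf I_p$. The squared distance is affected only by the square of this perturbation, and $\int_0^ht^2\,\mathrm dt=h^3/3$.

The devices that make this precise are known. A similar use of (4) produces Stein kernels in Fathi (2019). Diffusion equations are compared through Kantorovich potentials by Natile et al. (2011) and Bolley et al. (2012) and, for unequal diffusion matrices, by Alfonsi et al. (2015) and Morange (2026). The conjugate of a Gaussian-smoothed convex function appears in martingale transport (Backhoff-Veraguas et al., 2023). The trace inequality (8) below is familiar from the computation of $\mathsf W_2$ between Gaussians (Olkin & Pukelsheim, 1982).

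## 4 Proof of the key lemma

*Proof.* Fix an $a$-strongly convex function $u$ with $b$-Lipschitz gradient, where $0<a\leqslant b$. For $t\in[0,h]$, define

$$u_t(y)=\mathbf E\,u(y+\sqrt{2t}\,\xi),\qquad v_t=u_t^*,\qquad\Phi(t)=\mathbf E\,v_t(T_t(X)).$$

*Step 1: the derivative of $\Phi$.* For $t>0$, the function $u_t(y)$ is smooth in $(t,y)$ and solves $\partial_tu_t=\operatorname{tr}\nabla^2u_t$. Being an average of translates of $u$, it satisfies $a\mathbf I_p\preccurlyeq\nabla^2u_t\preccurlyeq b\mathbf I_p$. Hence $\nabla v_t$ is the inverse map of $\nabla u_t$. It is $(1/a)$-Lipschitz and, by the implicit function theorem, jointly smooth in time and space. Differentiating the identity $v_t(z)=z^\top\nabla v_t(z)-u_t(\nabla v_t(z))$ in $t$ gives

$$\partial_tv_t(z)=-(\partial_tu_t)(\nabla v_t(z))=-\operatorname{tr}\big[(\nabla^2v_t(z))^{-1}\big].\tag{6}$$

We may differentiate $\Phi$ under the expectation on $(0,h)$, since $|\partial_tv_t|\leqslant bp$ and both $\nabla f$ and $\nabla v_t$ grow at most linearly, locally uniformly in $t$. Moreover, $|u_t-u_s|\leqslant bp|t-s|$ implies $|v_t-v_s|\leqslant bp|t-s|$ for $s,t\in[0,h]$. As each $v_s$ is continuous with quadratic growth, $\Phi$ is continuous on $[0,h]$.

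Put $\mathbf A=\mathbf I_p-t\mathbf H$ and $\mathbf B=\nabla^2v_t(T_t(X))$. The Lipschitz map $G=\nabla v_t\circ T_t$ has Jacobian $\mathbf{BA}$ at $X$. Therefore, by (6) and (4),

$$-\Phi'(t)=\mathbf E\operatorname{tr}(\mathbf B^{-1})+\mathbf E\big[G(X)^\top\nabla f(X)\big]=\mathbf E\big[\operatorname{tr}(\mathbf B^{-1})+\operatorname{tr}(\mathbf{BA})\big].\tag{7}$$

*Step 2: a bound that does not depend on $u$.* The matrix $\mathbf B$ is positive definite, and $\mathbf A$ is positive semidefinite because $tM\leqslant1$. Expanding the square, we have

$$\operatorname{tr}(\mathbf B^{-1})+\operatorname{tr}(\mathbf{BA})-2\operatorname{tr}(\mathbf A^{1/2})=\big\|\mathbf B^{-1/2}-\mathbf B^{1/2}\mathbf A^{1/2}\big\|_{\mathsf F}^2\geqslant0.\tag{8}$$

For $x\in[0,1]$, the inequality $(1-\sqrt{1-x})^2\leqslant x^2$ can be rewritten as $2\sqrt{1-x}\geqslant2-x-x^2$. Applying it to the eigenvalues of $t\mathbf H$, we deduce from (7) and (8) that

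$$-\Phi'(t)\geqslant2\,\mathbf E\operatorname{tr}(\mathbf A^{1/2})\geqslant2p-t\,\mathbf E\operatorname{tr}\mathbf H-t^2\,\mathbf E\|\mathbf H\|_{\mathsf F}^2.$$

Integration over $[0,h]$ gives $\Phi(0)\geqslant\Phi(h)+c$, where

$$c=2hp-\tfrac12h^2\,\mathbf E\operatorname{tr}\mathbf H-\tfrac13h^3\,\mathbf E\|\mathbf H\|_{\mathsf F}^2.$$

*Step 3: duality.* Write $Y^+=Y+\sqrt{2h}\,\xi$. Since $\mathbf E\,u(Y^+)=\mathbf E\,u_h(Y)$, Step 2 yields

$$\mathbf E\,u(Y^+)+\mathbf E\,u^*(X)\geqslant\mathbf E\,u_h(Y)+\mathbf E\,u_h^*(T_h(X))+c\geqslant\mathsf C(Y,T_h(X))+c.$$

Taking the infimum over $u$, we obtain

$$\mathsf C(Y^+,X)\geqslant\mathsf C(Y,T_h(X))+c.\tag{9}$$

It remains to compare second moments. Identity (4) gives $\mathbf E[X^\top\nabla f(X)]=p$ and $\mathbf E\|\nabla f(X)\|^2=\mathbf E\operatorname{tr}\mathbf H$. Together with $\mathbf E\|Y^+\|^2=\mathbf E\|Y\|^2+2hp$, this shows that

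$$\mathbf E\|Y^+\|^2+\mathbf E\|X\|^2=\mathbf E\|Y\|^2+\mathbf E\|T_h(X)\|^2+4hp-h^2\,\mathbf E\operatorname{tr}\mathbf H.\tag{10}$$

Subtract twice (9) from (10) and apply (5). The terms in $h$ and $h^2$ cancel, and the remainder is $\frac23h^3\,\mathbf E\|\mathbf H\|_{\mathsf F}^2$. $\square$

## 5 Proof of Theorem 1

The Jacobian of $T_h$ satisfies $0\preccurlyeq\mathbf I_p-h\nabla^2f\preccurlyeq(1-mh)\mathbf I_p$, so $T_h$ is $(1-mh)$-Lipschitz. Consequently, every $\vartheta_k$ is square-integrable, and

$$\mathsf W_2\big(T_h(\vartheta_k),T_h(X)\big)\leqslant(1-mh)\,\mathsf W_2(\nu_k,\pi).$$

Lemma 1 with $Y=T_h(\vartheta_k)$ and $\xi=\xi_{k+1}$ now gives

$$\mathsf W_2^2(\nu_{k+1},\pi)\leqslant(1-mh)^2\,\mathsf W_2^2(\nu_k,\pi)+\tfrac23\,h^3\,\mathbf E\|\mathbf H\|_{\mathsf F}^2.\tag{11}$$

Iterating and using $\sum_{j\geqslant0}(1-mh)^{2j}\leqslant1/(mh)$ proves (2).

Finally, the eigenvalues of $\mathbf H$ lie in $[0,M]$, so that

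$$\mathbf E\|\mathbf H\|_{\mathsf F}^2\leqslant M\,\mathbf E\operatorname{tr}\mathbf H=m\,\varkappa_{\mathsf{av}}Mp.$$

Taking square roots in (2), and noting that $\sqrt{2/3}<0.82$, we obtain (3). $\square$

## Reproducibility statement

There are no experiments. Beyond elementary calculus and convex analysis, the only result used without proof is Kantorovich duality, stated in (5).

## AI use statement

The proof and the text of this note were produced by an AI system.
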